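# Sketch-based Sampling Is Universal for Sparse Data with Private Entries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Church and Hastie proposed a general-purpose sketch that keeps the margins and the first few entries of randomly permuted postings. We show that, under a condition on the data, this sketch can replace every other one. Consider $m$ rows of boolean or binned data with $N$ posting lists in total. Suppose that an $\varepsilon$ fraction of each list lies in columns where the other rows are zero, and that there are at least $\varepsilon$ all-zero columns per non-zero entry. From $O(s^3m^6N^2/(\varepsilon\delta)^3)$ entries per list we build a synthetic matrix. Once the columns are shuffled, no sketch with $s$ bits per row distinguishes it from the data with advantage more than $\delta$. The overhead is polynomial, although the joint histogram may have exponentially many cells.

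For intersections, inner products and other join statistics, the condition can be replaced by plain sparsity, at the price of doubling the margins in the error bound. The exponent 3 is optimal: any row summaries that yield such a synthetic matrix need $\Omega(s^3/\log^2 s)$ bits, already for $O(\log s)$ rows. Under the same condition, sampling whole columns simulates interactive and quantum protocols with polynomial overhead.

**Keywords:** Coordinated Sampling, Sketches, Contingency Tables, Communication Complexity

## 1. Introduction

A sketch is a short summary of one row of a data matrix, computed without seeing the other rows. A query names $m$ rows and asks for a statistic of their joint histogram, such as an association, a distance or an entropy. The answer must come from the sketches alone.

There are two ways to prepare for such queries.

- *Design a sketch for each statistic.* Random projections and the resemblance sketch of Broder (1997) are examples.
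- *Keep one sample for all statistics.* Li, Church and Hastie (2006) permute the column IDs and store the smallest IDs of each posting list. They turn these into a random sample at query time and correct the estimates with the known margins.

Li, Church and Hastie compared their method with the two competitors just named. The question behind those comparisons is how much a general-purpose sample loses against the best special-purpose sketch, including sketches not yet invented.

Two things make this difficult. A competing sketch may be any function of an entire row. Also, the joint histogram of $m$ boolean rows has $2^m$ cells, so a small sample cannot learn it. We show that the sample can nevertheless reproduce the competitor's output, provided the rows have private entries.

### 1.1 Sparsity and Private Entries

Let $\mathbf A$ be the $m\times D$ matrix of the queried rows, over a finite alphabet containing $0$. Each non-zero value $v$ occurring in row $i$ defines a *list* $e=(i,v)$, which consists of the columns where row $i$ equals $v$. The list lengths $f_e$ are the *margins*. Let $N\ge1$ be the number of lists and $F=\sum_e f_e$. For boolean data, $N\le m$.

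The *pattern* of a column is the set of lists containing it. A column is *empty*, *private* or *shared* if its pattern has zero, one or at least two elements, respectively.

**Definition.** For $0<\varepsilon\le1$, the matrix is *$\varepsilon$-loose* if every list $e$ has at least $\varepsilon f_e$ private columns and there are at least $\varepsilon F$ empty columns.

For words and documents, the first requirement says that each queried word occurs without the other queried words at least an $\varepsilon$ fraction of the time. The shared columns may have any structure, and the margins may be arbitrarily unequal.

Some condition is necessary. Compare two identical boolean rows, each with $f$ ones, with the same rows after one entry has been moved. A constant-size fingerprint distinguishes the two cases. The $k$ smallest IDs are the same in both cases with probability at least $1-2k/f$.

### 1.2 Our Results, A Brief Introduction

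We use the sample to build a synthetic matrix, and we run the competing sketch on that matrix.

For example, take three lists of lengths $100$, $400$ and $10^6$, and a column belonging to all three. We first detach the third entry, because its list is far longer than the shortest one. We then keep the remaining column with probability $1/10$ and, if it is kept, make ten copies. After treating every shared column in this way, we add private columns to restore the margins exactly.

We prove the following.

- On loose data, $s^3\,\mathrm{poly}(m,N,1/\varepsilon,1/\delta)$ IDs per list simulate any $s$-bit sketch of the shuffled matrix to error $\delta$ (Theorem 1). The reconstruction does not depend on the statistic or on the competitor.
- Synthetic data with this guarantee require $\Omega(s^3/\log^2s)$ bits, whichever row summaries are used (Theorem 2).
- On loose data, sampling with look-ups simulates any $S$-bit interactive protocol, even with entanglement, using $S^4\,\mathrm{poly}(m,N,1/\varepsilon,1/\delta)$ columns (Theorem 3).

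The cube has two sources. An $s$-bit sketch can notice repeated columns unless about $s^2$ different ones are used. It can also notice associations between lists whose lengths differ by a factor of about $s$.

### 1.3 Paper Organization

Section 2 gives the algorithm and the main theorem, which Sections 3 and 4 prove. Section 5 gives the lower bound, and Section 6 treats protocols. Section 7 compares the results with earlier work. The longer proofs are in the appendices.

## 2. Theoretical Framework

### 2.1 Tables and Schemes

The *table* of a matrix records how many columns have each pattern. It is the joint histogram of the rows, and it determines the matrix up to column order.

An *$s$-bit scheme*, $s\ge1$, consists of a shared random seed and arbitrary maps $M_1,\dots,M_m$. The map $M_i$ takes row $i$ and the seed to a message in $\{0,1\}^s$. For a table or matrix $X$, let $\Phi(X)$ be the joint law of the seed and the messages when the columns of $X$ are put in uniformly random order.

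We write $\|\cdot\|$ for the $\ell_1$ norm of a signed measure. The seed is independent of the data and of our algorithm, so each norm we bound is an average over seeds. We may therefore fix the seed in all upper-bound proofs. The letter $C$ denotes absolute constants.

### 2.2 The Reconstruction

Apply one uniformly random permutation to the column IDs. For each list $e$, store $f_e$ and the set $\mathrm K_e$ of its $k$ smallest IDs, or the whole list if $f_e\le k$. For boolean data this is the sketch of Li, Church and Hastie. For binned data we keep one such sketch per non-zero value.

Let $Q,R$ be positive integers with $k\ge2QR$. For a non-empty pattern $c$, put

$$f(c)=\min_{e\in c}f_e,\qquad c^-=\{e\in c: f_e\le Rf(c)\},\qquad L(c)=\lceil f(c)/Q\rceil .$$

The synthetic matrix $\mathbf Y$ is built as follows.

1. Draw $D$ independent uniform numbers in $[0,1]$, and give the $j$th smallest to ID $j$. The values $h(t)$ received by the original columns $t$ are then independent and uniform.
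2. For each column $t$ appearing in a sketch, let $V(t)$ be the set of lists $e$ such that $t$ appears in $\mathrm K_e$ and $h(t)\le QR/f_e$.
3. If $V=V(t)$ is non-empty, $h(t)\le1/L(V)$ and $|V^-|\ge2$, output $L(V)$ columns with pattern $V^-$.
4. *Complete* the output by adding private columns until the margins equal $f_e$, and empty columns until there are $D$ columns. If this is impossible, return a fixed matrix with these margins.

Write $c_t$ for the true pattern of column $t$. The sketches may reveal only part of $c_t$, but they reveal the part we need.

**Lemma 1.** *Except with probability $N/Q$, Step 3 outputs $L(c_t)$ copies of $c_t^-$ for each non-empty column $t$ with $h(t)\le 1/L(c_t)$ and $|c_t^-|\ge2$, and nothing else.*

*Proof.* The number of columns of list $e$ with $h(t)\le QR/f_e$ is binomial with mean at most $QR$. By Chebyshev's inequality, it exceeds $k$ with probability at most $1/Q$. Suppose this happens for no list. Then $V(t)=\{e\in c_t:f_e\le QR/h(t)\}$.

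If this set is non-empty, it contains a shortest list of $c_t$, so $L(V(t))=L(c_t)$. If $h(t)\le1/L(c_t)$, then $QR/h(t)\ge Rf(c_t)$, so $V(t)^-=c_t^-$. ∎

### 2.3 The Simulation Theorem

For $\varepsilon,\delta\in(0,1]$, set

$$Q=\left\lceil\frac{10^5\,Nm^4s^2}{\varepsilon^2\delta}\right\rceil,\qquad R=\left\lceil\frac{256\,Nm^2s}{\varepsilon\delta^2}\right\rceil. \tag{1}$$

**Theorem 1.** *Let $k=2QR=O\big(s^3m^6N^2/(\varepsilon\delta)^3\big)$. For every $\varepsilon$-loose matrix $\mathbf A$ with $m$ rows and $N$ lists, and every $s$-bit scheme,*

$$\|\mathrm E\,\Phi(\mathbf Y)-\Phi(\mathbf A)\|\le\delta .$$

The expectation is over the permutation and Step 1. The number $k$ does not depend on $D$ or on the list lengths.

A *task* specifies a set of acceptable answers for each table. Estimation, testing and model selection are all tasks. Running a competitor and its decoder on a shuffled copy of $\mathbf Y$ gives the following.

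**Corollary 1.** *Let $\mathbf A$ be $\varepsilon$-loose. Suppose an $s$-bit scheme solves a task with probability at least $p$ on every column ordering of $\mathbf A$. Then the sketches of Theorem 1 solve it on $\mathbf A$ with probability at least $p-\delta$.*

Call a statistic a *join statistic* if it depends only on the counts of shared patterns. Examples are two-way and multi-way intersections, inner products, and any function of the joint histogram of the joined columns. These need no private entries.

**Corollary 2.** *Suppose an $s$-bit scheme estimates a join statistic on all $m\times D$ matrices, with success probability $p$ and an error bound depending on the shared counts and the margins. Then on every matrix with $F\le D/4$, sketches with $k=O(s^3m^6N^2/\delta^3)$ achieve the same error bound, evaluated at the margins $2f_e$, with probability at least $p-\delta$.*

*Proof.* Form $\mathbf A^+$ by turning $f_e$ empty columns into private columns of $e$, for every $e$. This matrix is $\frac12$-loose and has the same shared columns as $\mathbf A$. Run the reconstruction on the sketches of $\mathbf A$, with $2f_e$ in place of $f_e$. The proof of Lemma 1 still applies, and the output it describes is the one described for $\mathbf A^+$. The proof of Theorem 1 uses the sketches only through that description. Hence its conclusion holds for $\mathbf A^+$. ∎

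## 3. Frequent and Rare Lists

Let $X$ be the table of $\mathbf A$. Form $X^-$ by replacing each non-empty pattern $c$ by $c^-$ and moving each removed entry to an empty column of its own. The margins do not change.

**Lemma 2.** *If $X$ is $\varepsilon$-loose and $R\ge2N/\varepsilon$, then $X^-$ exists and is $(\varepsilon/2)$-loose. For every $s$-bit scheme,*

$$\|\Phi(X)-\Phi(X^-)\|\le8m\sqrt{\frac{sN}{\varepsilon R}} .$$

The proof is in Appendix A. A rare list may lose all its associations with frequent lists. However, each frequent list moves only a small fraction of its entries, and its sketch cannot tell those entries from its private ones.

## 4. Multi-way Associations and Histograms

### 4.1 Second Differences

Let $c$ be a pattern with $r\ge2$ lists. A *merge* replaces $r$ private columns, one for each list of $c$, by one column with pattern $c$ and $r-1$ empty columns. It preserves the margins. Write $X_j$ for the result of $j$ such merges on a table $X_0$.

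Call $\Phi$ *$\Gamma$-smooth* if

$$\|\Phi(X_2)-2\Phi(X_1)+\Phi(X_0)\|\le\Gamma/b^2 \tag{2}$$

for every such $c$, every integer $b\ge2$, and every $X_0$ with at least $b$ private columns for each list of $c$ and at least $rb$ empty columns.

**Lemma 3.** *Every $s$-bit scheme is $256m^4s^2$-smooth.*

This is the main estimate, and it is proved in Appendix B. Expanding a merge over all subsets of the rows would give $2^r$ terms. We group the terms by their first and last rows, which leaves $\binom r2$. Terms involving only one row vanish because the margins are exact.

### 4.2 Resampling

Smoothness allows us to resample the shared columns one at a time.

**Lemma 4.** *Let $\Phi$ be $\Gamma$-smooth with $\Gamma\ge1$, and let $X$ be $\eta$-loose. Independently replace each shared column, of pattern $c$, by $L(c)$ copies with probability $1/L(c)$ and by no copies otherwise. Let $Y$ be the completion of these columns. Then*

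$$\|\mathrm E\,\Phi(Y)-\Phi(X)\|\le\frac{48N\Gamma}{\eta^2Q}.$$

*Proof.* We may assume $Q\ge16/\eta$, since otherwise the bound exceeds 2. Columns with $L(c)=1$ do not change. Number the other shared columns $1,\dots,n$, with patterns $c_t$, so that $f(c_t)>Q$. Let $w_t$ be the number of copies of column $t$. It has mean 1 and variance $L(c_t)-1\le f(c_t)/Q$.

Start with every weight equal to 1, and replace the weights by $w_1,w_2,\dots$ in order. Step $t$ changes the private count of each $e\in c_t$ by $1-w_t$. It changes the empty count by $(|c_t|-1)(w_t-1)$.

These counts are martingales. The private count of $e$ has final variance at most $f_e^2/Q$. The empty count has final variance at most $F^2/Q$, because $|c_t|f(c_t)\le F$ and $\sum_t|c_t|\le F$.

Stop at the first state that is not $(\eta/2)$-loose. By Kolmogorov's maximal inequality, such a state occurs with probability at most $4(N+1)/(\eta^2Q)$.

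Consider step $t$ from a state that is $(\eta/2)$-loose. Write $L=L(c_t)$, and let the weight of column $t$ range over $0,\dots,L$. Each $e\in c_t$ keeps at least $\eta f_e/2-f_e/Q\ge\eta f_e/4$ private columns. At least $\eta F/2-|c_t|\ge\eta F/4$ columns stay empty, since $|c_t|\le F/Q$. So all these tables exist, and (2) applies with $b=\lfloor\eta f(c_t)/4\rfloor\ge\eta f(c_t)/8\ge 2$.

Let $g(j)$ be the value of $\Phi$ at weight $j$, and let $\Delta$ denote the forward difference. Then

$$\frac1Lg(L)+\Big(1-\frac1L\Big)g(0)-g(1)=\frac1L\sum_{j=0}^{L-2}(L-1-j)\,\Delta^2g(j).$$

The coefficients on the right sum to $(L-1)/2$. Hence step $t$ changes the expected law by at most $32\Gamma/(\eta^2Qf(c_t))$ in norm.

Charging each column to a shortest list containing it gives $\sum_t1/f(c_t)\le N$. The stopped process therefore has total error at most $32N\Gamma/(\eta^2Q)$. Removing the stopping rule adds at most $8(N+1)/(\eta^2Q)$. ∎

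*Proof of Theorem 1.* By Lemma 1, except with probability $N/Q$, the table of $\mathbf Y$ is the resampling of $X^-$ described in Lemma 4. Lemmas 2, 3 and 4 give

$$\|\mathrm E\,\Phi(\mathbf Y)-\Phi(\mathbf A)\|\le8m\sqrt{\frac{sN}{\varepsilon R}}+\frac{48\cdot4\cdot256\,Nm^4s^2}{\varepsilon^2Q}+\frac{2N}Q .$$

By (1), the first term is at most $\delta/2$, and so is the sum of the other two. ∎

**Historical note.** Replacing a data set by a few weighted points is the aim of data squashing (DuMouchel et al., 1999). Our reconstruction is a bootstrap (Efron, 1979) with corrected margins, analyzed by Lindeberg's replacement method. Hiding a common entry among private ones comes from lower bounds for disjointness (Razborov, 1992; Bar-Yossef et al., 2004). Inequality (3) below is an averaged form of the level-one and level-two inequalities (Talagrand, 1996). Gavinsky et al. (2007) applied such inequalities to short messages.

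## 5. The Optimal Exponent

The cubic dependence on $s$ cannot be improved by choosing a different summary.

**Theorem 2.** *For all large $s$, there are $m=O(\log s)$, $D=O(s^4)$ and an $s$-bit scheme on boolean $m\times D$ matrices with the following property. Suppose each row is summarized separately in $\ell$ bits, using shared randomness. Suppose a boolean $m\times D$ matrix $\mathbf Y$ is computed from the summaries, the randomness and the margins, and that*

$$\|\mathrm E\,\Phi(\mathbf Y)-\Phi(\mathbf A)\|\le1/50$$

*for every $\frac14$-loose $\mathbf A$. Then $\ell=\Omega(s^3/\log^2s)$.*

The proof is in Appendix C. For these parameters, Theorem 1 uses $O(s^3\log^9s)$ bits per row, so the two bounds agree up to logarithmic factors.

Theorem 2 concerns methods that produce a synthetic matrix. An estimator tailored to one statistic may need a much smaller sample.

## 6. Interactive and Quantum Protocols

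Now let $m$ parties each hold one row. In an *$S$-bit protocol*, $S\ge1$, they write at most $S$ bits in total on a public board, in any number of rounds. They may share randomness and entanglement. Quantum messages are covered by teleportation, at two bits per qubit. Let $\Phi(X)$ be the law of the seed and the transcript on a uniformly shuffled copy of $X$.

**Lemma 5.** *Every $S$-bit protocol is $Cm^{10}S^4$-smooth.*

The proof is in Appendix D. Lemma 2 does not extend to protocols, because the holder of a rare list can ask about its columns. We therefore give the sampler the same ability.

**Theorem 3.** *Let $Q=\lceil CNm^{10}S^4/(\varepsilon^2\delta)\rceil$. Take the margins and the $2Q$ smallest IDs of each list, and look up those columns in all $m$ rows. From this information one can build $\mathbf Y$ such that $\|\mathrm E\,\Phi(\mathbf Y)-\Phi(\mathbf A)\|\le\delta$ for every $\varepsilon$-loose $\mathbf A$ and every $S$-bit protocol.*

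*Proof.* As in Lemma 1, except with probability $N/Q$, every non-empty column with $h(t)\le1/L(c_t)$ is among the $2Q$ smallest IDs of a shortest list containing it. We can therefore perform the resampling of Lemma 4 on $\mathbf A$ itself. Apply Lemmas 4 and 5. ∎

The sampler is a classical protocol with two rounds. Hence, for tasks on loose tables over an alphabet of size $q$, quantum communication $S$ can be replaced by classical communication $\mathrm{poly}(S,m,N,1/\varepsilon,1/\delta)\log(qD)$, losing at most $\delta$ in success probability.

## 7. Theoretical Comparisons With Earlier Work

**Particular statistics.** Pagh, Stöckel and Woodruff (2014) prove that $b$-bit minwise hashing is space-optimal for two-way intersection size, and they give nearly tight bounds for $m$ sets. Bessa et al. (2023) and Daliri et al. (2024) show that coordinated sampling matches or improves the guarantee of linear sketches for inner products. Cohen and Kaplan (2009) improve the estimators available from coordinated samples. These results are much sharper for the statistics they treat. Theorem 1 treats all statistics and all schemes on loose data.

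**Two parties.** Ghazi, Kamath and Sudan (2016) characterize the communication complexity of boolean permutation-invariant functions up to a polynomial and an additive logarithm. Huang and Ye (2026) prove a quadratic quantum-classical relation, up to a logarithm, for every fixed alphabet. Neither result needs looseness. Both concern two rows, whose table has a bounded number of cells. We know of no earlier simulation of arbitrary sketches whose overhead is polynomial in the number of rows.

**Other simulation theorems.** Li, Nguyen and Woodruff (2014) convert a turnstile streaming algorithm into a linear sketch that depends on the algorithm. The idea closest to ours is due to Chailloux (2019), building on Zhandry (2012). He simulates a quantum query algorithm for a symmetric function by running it on an input made from a few sampled entries. In that model the competitor makes few queries. In ours it reads every entry, and only its messages are short.

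## 8. Conclusion

On loose boolean or binned data, the smallest IDs of the postings, together with the margins, simulate every sketch with polynomial overhead. The cost of producing synthetic data with this guarantee is cubic in the competitor's size, up to logarithms and polynomial factors in the other parameters.

We have not optimized the constants or the powers of $m$, $N$, $1/\varepsilon$ and $1/\delta$. It remains open whether estimators tailored to the statistic can always use a sample of size linear in $s$ and polynomial in the other parameters.

## Appendix A. Analysis of Frequent and Rare Lists

### A.1 A Level Inequality

Let $x$ be uniform on $\{\pm1\}^b$, let $M(x)\in\{0,1\}^s$, and write $x_T=\prod_{a\in T}x_a$. Then

$$\sum_{|T|=d}\mathrm E\big[(\mathrm E[x_T\mid M])^2\big]\le4s^d. \tag{3}$$

Indeed, the hypercontractive inequality (Bonami, 1970) gives $\sum_{|T|=d}\hat g(T)^2\le(p-1)^{-d}\|g\|_p^2$ for $1<p\le2$. Take $p=1+1/s$, and let $g$ be the indicator of a message $\tau$ of probability $\alpha_\tau>0$. Then $\hat g(T)=\alpha_\tau\mathrm E[x_T\mid M=\tau]$. The left side of (3) is thus at most $s^d\sum_\tau\alpha_\tau^{(s-1)/(s+1)}$. By concavity, the last sum is at most $2^{2s/(s+1)}\le4$.

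### A.2 Proof of Lemma 2

Let $d_e$ be the number of entries moved in list $e$. Each lies in a column of some list shorter than $f_e/R$, so $d_e\le Nf_e/R$. Put $J=\lfloor\varepsilon R/(2N)\rfloor\ge1$. Then $Jd_e\le\varepsilon f_e/2$ and $J\ge\varepsilon R/(4N)$.

Move the entries one row at a time. Private counts never decrease, and at least $\varepsilon F/2$ columns stay empty. This proves the first assertion.

Let $X'$ and $X''$ be the tables before and after treating row $i$. Suppose that $d$ entries of this row move, and list their values as a string $v$.

Set aside $J$ pairs of blocks, each block having $d$ positions. Given $x\in\{\pm1\}^J$, row $i$ writes $v$ in the first block of pair $j$ if $x_j=+1$, and in the second block otherwise. It writes zeros in the other block of the pair.

Choose $j^*$ uniformly from $\{1,\dots,J\}$. In the first block of pair $j^*$, the other rows write their entries from the $d$ affected columns. They are zero on all other blocks.

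When $x_{j^*}=+1$, the blocks contain the affected columns, $(J-1)d_e$ private columns for each list $e$ of row $i$, and $Jd$ empty columns. The table $X'$ contains all of these. Put its remaining columns in the remaining positions, and permute all positions uniformly. The resulting table is $X'$ if $x_{j^*}=+1$ and $X''$ if $x_{j^*}=-1$, whatever the other signs are.

Take the other signs to be uniform, and fix the permutation. The message $M_i$ is a function of $x$ that does not depend on $j^*$. The other messages depend only on $j^*$. The distance between the two laws is therefore at most

$$\frac1J\sum_j2\,\mathrm E\big|\mathrm E[x_j\mid M_i]\big|\le4\sqrt{s/J}\le8\sqrt{sN/(\varepsilon R)},$$

by Cauchy–Schwarz and (3). Average over the permutation and sum over the rows. ∎

## Appendix B. Second Differences for Sketches

We prove Lemma 3. Number the rows of $c$ as $1,\dots,r$.

**The configuration.** Give each of these rows $b$ ordered pairs of slots. The first slot of pair 1 is a slot $H_1$ common to all $r$ rows. The first slot of pair 2 is another common slot $H_2$. All other slots are distinct.

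For each of its pairs, a row has a sign. It puts its value from $c$ in the first slot if the sign is $+$, and in the second slot if the sign is $-$. All other entries in these slots are zero. Call row $i$'s first two signs $\alpha_i$ and $\beta_i$. Its other signs are independent and uniform.

When all $\alpha_i$ and $\beta_i$ are $-$, the slots contain $b$ private columns for each list of $c$, and at most $rb$ empty columns. Give each remaining column of $X_0$ a slot of its own. Let $\sigma$ be a uniform bijection from slots to column IDs.

Given $\sigma$, $\alpha$ and $\beta$, the messages are independent. Let $P_i(\alpha_i,\beta_i)$ be the conditional law of $M_i$. Omitting the factors for the other rows, which are point masses, the law of the messages is

$$G(\alpha,\beta)=\mathrm E_\sigma\bigotimes_{i=1}^rP_i(\alpha_i,\beta_i).$$

This is the value of $\Phi$ at the table determined by $(\alpha,\beta)$. Writing $\pm$ also for constant sign vectors, the second difference in (2) is

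$$G(+,+)-G(+,-)-G(-,+)+G(-,-). \tag{4}$$

**Grouping the terms.** Every function $g$ on $\{\pm\}^r$ satisfies

$$g(+)-g(-)=\sum_i\partial_ig+\sum_{i<j}\partial_{ij}g. \tag{5}$$

Here $\partial_i$ is the difference in coordinate $i$, with all other coordinates $-$. The term $\partial_{ij}$ is the mixed difference in coordinates $i$ and $j$, with the coordinates strictly between them $+$ and the rest $-$. To obtain (5), switch the coordinates to $+$ from left to right. In the $j$th resulting difference, switch coordinates $1,\dots,j-1$ back from left to right.

A single $+$ at $H_1$ gives the same table as no $+$ there, and likewise at $H_2$. So the terms $\partial_i$ vanish for $G$, in either argument. Hence (4) equals

$$\sum_{i<j}\ \sum_{i'<j'}\partial^\alpha_{ij}\,\partial^\beta_{i'j'}G .$$

Each term has the form $\mathrm E_\sigma\bigotimes_hU_h$, where $U_h$ is a value of $P_h$, a first difference of $P_h$, or its mixed difference in $(\alpha_h,\beta_h)$. Its norm is at most $\mathrm E_\sigma\prod_h\|U_h\|$. Factors carrying no difference have norm 1.

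Put $\lambda=32s/b$. We show that each term has norm at most $\lambda^2$.

**One difference in a row.** Suppose $U_h$ is a difference in $\alpha_h$ only. Write $x$ for the signs of row $h$. With $\sigma$ and $x_2=\beta_h$ fixed,

$$\|U_h\|=2\,\mathrm E\big|\mathrm E[x_1\mid M_h]\big|.$$

For $a\ne2$, exchange the IDs of pairs 1 and $a$ of row $h$. This preserves the law of $\sigma$, and it exchanges the roles of $x_1$ and $x_a$. By (3), the average of $\|U_h\|^2$ over these $b-1$ exchanges is at most $16s/(b-1)\le\lambda$.

Any other row $h'$ with $\alpha_{h'}$ fixed to $-$ is zero on the exchanged slots, so $U_{h'}$ is unchanged. Thus

$$\mathrm E\|U_h\|^2\le\lambda,\qquad \mathrm E\big[\|U_h\|^2\|U_{h'}\|^2\big]\le\lambda\,\mathrm E\|U_{h'}\|^2. \tag{6}$$

The same holds with $\beta$ in place of $\alpha$.

**Two differences in a row.** If $U_h$ is a mixed difference, then $\|U_h\|=4\,\mathrm E|\mathrm E[x_1x_2\mid M_h]|$. Averaging over all permutations of the pairs of row $h$ and using (3) gives

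$$\mathrm E\|U_h\|^2\le64s^2\Big/\binom b2\le\lambda^2. \tag{7}$$

**Combining the bounds.** Split the four differences into two couples, each with one $\alpha$-difference and one $\beta$-difference. If $j=i'$ or $i=j'$, use the couples $(i,j')$ and $(j,i')$. Otherwise use $(i,i')$ and $(j,j')$. The two couples occupy disjoint sets of rows.

If a couple occupies one row, (7) applies. If it occupies two rows, each carries only one difference. Moreover, either its $\alpha$-row lies outside $[i',j']$ or its $\beta$-row lies outside $[i,j]$. That row has sign $-$ at the other common slot, so (6) applies.

In every case, the product of the norms in a couple has second moment at most $\lambda^2$. Cauchy–Schwarz gives $\mathrm E\prod_h\|U_h\|\le\lambda^2$. The norm of (4) is therefore at most $\binom r2^2\lambda^2\le256r^4s^2/b^2$. ∎

## Appendix C. The Lower Bound

We prove Theorem 2. Put

$$n=s^3,\quad a=\lfloor s/100\rfloor,\quad D=4na,\quad w=\lfloor s/(20\log_2s)\rfloor,\quad W=8aw .$$

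There is one frequent row and there are $\lceil\log_2n\rceil+2$ rare rows. Fix $n$ distinct patterns on the rare rows, each with at least two ones. In any matrix, call a column *marked* if its rare part is one of these patterns. Its *label* is its bit in the frequent row.

**The data.** Divide the columns into four quarters.

- The first quarter has $n$ segments of length $a$. The frequent row is uniformly random here. In segment $u$, one uniformly chosen column carries pattern $u$. The rare rows are otherwise zero.
- The second quarter consists of private columns of the frequent row.
- The third quarter contains $n$ private columns of each rare row and is otherwise empty.
- The last quarter is empty.

For large $s$ we have $F\le D$, and this matrix is always $\frac14$-loose. Let $y_u$ be the label of pattern $u$. The vector $y$ is uniform on $\{0,1\}^n$.

**The summaries reveal little about $y$.** Fix the summaries' shared randomness. Let $Z$ be the frequent row's summary together with its margin. Let $x_{u,j}$ be the $j$th bit of segment $u$, and let $\mathbf p$ be the vector of marked positions. This vector determines the rare rows. It is independent of $(x,Z)$, and also of $y$. Hence, in bits,

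$$I(y;\mathbf Y)\le I(y;Z\mid \mathbf p)\le\frac1a\sum_{u,j}I(x_{u,j};Z\mid x_{<u})\le\frac{I(x;Z)}a\le\frac{\ell+\log_2(D+1)}a. \tag{8}$$

The second inequality uses the chain rule and the fact that $(x_{<u},\mathbf p)$ determines $y_{<u}$. The third uses independence of the bits. The shared randomness is independent of $y$, so the final bound also holds without fixing it.

**The scheme.** The frequent row sends its first $s$ bits. Each rare row sends the positions of its ones among the first $W$ columns, or an overflow symbol if there are more than $8w$. These messages fit in $s$ bits.

Consider the event that all of the following hold:

- There is no overflow.
- The first $W$ columns contain at least $w$ marked columns, all with different patterns.
- The first marked column is among the first $s$ columns, and its label agrees with $y$.

Given $y$, the messages determine whether this event occurs.

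On shuffled true data, the first $W$ columns contain $2w$ marked columns in expectation, and at most $4w$ ones of each rare row in expectation. The first $s$ columns contain at least 25 marked columns in expectation. By hypergeometric tail bounds, the event has probability at least $0.99$ for large $s$.

On shuffled $\mathbf Y$ it therefore has probability at least $0.98$. By Markov's inequality, with probability at least $0.8$ the pair $(\mathbf Y,y)$ is *good*, meaning that the event has probability at least $0.9$ over the shuffle.

**Good pairs.** Fix a good pair, and let $n'$ be the number of marked columns of $\mathbf Y$. The first $W$ columns contain $2wn'/n$ of them in expectation, so $n'\ge0.45n$. The first marked column is uniform among the marked columns, so at least $0.9n'$ labels agree with $y$.

Call a pattern *heavy* if it occupies more than a $256/w^2$ fraction of the marked columns, and *light* otherwise. We claim that heavy patterns occupy at most a quarter of the marked columns.

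Suppose not. The first $w$ marked columns are within total variation distance $w^2/n'=o(1)$ of independent draws. With probability $1-o(1)$, at least $w/8$ such draws are heavy. There are fewer than $w^2/256$ heavy patterns. By the birthday bound, $\lceil w/8\rceil$ heavy draws are distinct with probability at most

$$\exp\Big(-\binom{\lceil w/8\rceil}2\frac{256}{w^2}\Big)\le e^{-1}.$$

This contradicts goodness and proves the claim.

Among the marked columns with light patterns, take the number of labels agreeing with $y$ minus the number disagreeing, and divide by $n'$. Call the result $B(\mathbf Y,y)$, with $B=0$ if $n'=0$. A good pair has $B\ge\frac34-0.2>\frac12$.

If $y$ were independent of $\mathbf Y$, then given $\mathbf Y$, the quantity $B$ would be a weighted sum of independent signs. Its squared coefficients would sum to at most $256/w^2$. Hoeffding's inequality would give $\Pr(B\ge\frac12)\le e^{-w^2/2048}$. By data processing for relative entropy, in nats,

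$$I(y;\mathbf Y)\ge0.8\,w^2/2048-\ln2 .$$

Together with (8), this gives $\ell=\Omega(aw^2)=\Omega(s^3/\log^2s)$. ∎

## Appendix D. Second Differences for Protocols

We use an explicit factorization of the kind studied by Christensen and Sinclair (1987), followed by the polynomial method as in Razborov (2003).

### D.1 A Contraction Inequality

**Lemma 6.** *Let $\mu$ be uniform on $[T]^r$, $r\ge2$. Let $\kappa$ be a complex measure on $[T]^r$ whose one-dimensional marginals vanish. Suppose each one-dimensional marginal of $\binom r2|\kappa|$ is pointwise at most the uniform distribution. Then for every $J$ and all operator-valued functions $E_i$ on $[T]^J$ with operator norms at most 1,*

$$\Big\|\int E_1(x_1)\otimes\cdots\otimes E_r(x_r)\,d(\mu+\kappa)^{\otimes J}\Big\|_{\rm op}\le1 .$$

*Proof.* For a scalar function $\varphi$ on $[T]$, write $\langle\varphi\rangle$ for its mean and $\varphi^\circ=\varphi-\langle\varphi\rangle$. Expand $\prod_h(\langle\varphi_h\rangle+\varphi_h^\circ)$ by the first and last centered factors. Terms with at most one centered factor integrate to zero against $\kappa$. So, with $\gamma=\binom r2\kappa$, the form $\int\prod_h\varphi_h\,d(\mu+\kappa)$ is the average over $i<j$ of

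$$\prod_h\langle\varphi_h\rangle+\prod_{h\notin[i,j]}\langle\varphi_h\rangle\int\varphi_i^\circ\,\varphi_{i+1}\cdots\varphi_{j-1}\,\varphi_j^\circ\,d\gamma . \tag{9}$$

We write (9) as $W_r\varphi_rV_r\cdots W_1\varphi_1V_1$. Here each $\varphi_h$ acts by multiplication on an $L^2$ space, and all $V_h,W_h$ are contractions. Write $\gamma=u|\gamma|$ with $|u|=1$, and give $[T]$ the uniform measure.

- For $h\notin[i,j]$, let $V_h:\mathbb C\to L^2([T])$ embed the constants, and let $W_h$ take the mean.
- For $h=i$, use the same $V_i$, and put $W_ig=(\langle g\rangle,g^\circ(x_i))\in\mathbb C\oplus L^2(|\gamma|)$.
- For $i<h<j$, work on $L^2([T])\oplus L^2(|\gamma|)$. Let $V_h,W_h$ act as in the first case on the first summand, and as the identity on the second. On the second summand, $\varphi_h$ multiplies by $\varphi_h(x_h)$.
- For $h=j$, let $V_j$ be the adjoint of $g\mapsto(\langle g\rangle,\bar u\,g^\circ(x_j))$, and let $W_j$ take the mean.

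The bound on the marginals of $|\gamma|$ makes $W_i$ and $V_j$ contractions. The two summands produce the two terms of (9).

The measure $(\mu+\kappa)^{\otimes J}$ is an average of tensor products of forms (9). Tensor their factorizations, and tensor with the identity on the spaces where the $E_h$ act. By multilinearity, the factorization remains valid with $E_h$ in place of the scalar functions. Pointwise multiplication by $E_h$ is a contraction, so the whole product is a contraction. ∎

### D.2 Proof of Lemma 5

Put

$$T=r^4,\qquad J=\lfloor b/r^3\rfloor,\qquad\rho=\frac1{2r^2},\qquad n=\lfloor\rho J/2\rfloor,\qquad d_0=S+1 .$$

If $n<2d_0^2$, then $b=O(r^5S^2)$ and (2) is trivial. Assume $n\ge2d_0^2$.

Set aside $J$ groups of $T$ slots. In each group, each row of $c$ puts its value in one slot. Let $\nu_0$ be uniform on the $r$-tuples of distinct slots, and let $\nu_1$ be uniform on the constant $r$-tuples. Under $\nu_0^{\otimes J}$, the groups use $J\le b$ private columns per list and at most $JT\le rb$ empty columns. Place the rest of $X_0$ elsewhere and shuffle. If $j$ groups follow $\nu_1$ and the others follow $\nu_0$, the table is $X_j$.

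Write $\mu=(1-\theta)\nu_0+\theta\nu'$, where $\theta\le\binom r2/T\le\rho$. The measures $\nu_0,\nu_1,\nu'$ have uniform marginals. For complex $|z|\le\rho$, the measure

$$\kappa=(1-z)\nu_0+z\nu_1-\mu=\theta(\nu_0-\nu')+z(\nu_1-\nu_0)$$

therefore satisfies the hypotheses of Lemma 6.

Fix the seed and a set of transcripts. Let $g(j)$ be the probability of this set on shuffled $X_j$. There are at most $2^S$ transcripts. Each has probability $\langle\psi|\bigotimes_iE_i|\psi\rangle$, where $\psi$ is the shared state and $0\le E_i\le I$ depends only on the transcript and row $i$. By Lemma 6, applied for each fixed shuffle, the polynomial

$$\sum_j\binom Jjz^j(1-z)^{J-j}g(j)=\sum_d\binom Jd\Delta^dg(0)\,z^d$$

has modulus at most $2^S$ for $|z|\le\rho$. Cauchy's estimate gives $\binom Jd|\Delta^dg(0)|\le2^S\rho^{-d}$.

For integers $0\le j\le n$, we have $\binom jd\le(\rho/2)^d\binom Jd$. So the $d$th term of Newton's formula $g(j)=\sum_d\binom jd\Delta^dg(0)$ has modulus at most $2^{S-d}$. Truncate this formula at degree $d_0$. The resulting polynomial $q$ agrees with $g$ at $0,1,2$, and $|q|\le3/2$ at the integers of $[0,n]$.

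Let $B=\max_{[0,n]}|q|$. Markov's polynomial inequality gives $|q'|\le2d_0^2B/n$ on $[0,n]$. Every point is within $1/2$ of an integer, so $B\le3/2+B/2$, and thus $B\le3$. Applying Markov's inequality again gives

$$|\Delta^2g(0)|\le\max_{[0,n]}|q''|\le12d_0^4/n^2\le Cr^{10}S^4/b^2 .$$

The signed measure in (2) has total mass zero, so its norm is twice its largest value on a set of transcripts. This proves the lemma. ∎
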